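# A SHARP DIMENSION BOUND FOR SECOND-ORDER CONDITIONS WITH ℓ-STABLE DATA

Claude

*Autonomous unpublished manuscript*

A scalar ℓ-stable function has an isolated minimizer of order two at a point as soon as it has one on each line through that point. For ℓ-stable vector functions, ordered by a pointed closed convex cone with nonempty interior, we find the least dimension of the subspaces which can replace the lines. The growth constant may depend on the subspace. The dimension is 2 for the Pareto order with at least two criteria, $r$ for the semidefinite order on $r\times r$ matrices, and $m-1$ for the worst cone in $\mathbb R^m$, $m\ge3$. The lower bounds are given by quadratic maps. The same invariant is the least dimension of the subspaces on which the Lagrange equation must be imposed in the sufficient conditions of [7] for constrained problems. Dimension one, the form printed there, is insufficient for every such pair of cones.

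*Mathematics Subject Classification:* 90C29, 90C46, 90C22, 49J52.
*Key words:* vector optimization, ℓ-stable functions, isolated minimizers, facial reduction.

**1. Introduction.** Let $C\subset\mathbb R^m$ and $K\subset\mathbb R^p$ be pointed closed convex cones with nonempty interiors. Consider a feasible point $x^0\in\mathbb R^n$ of the problem

$$\min{}_C\, f(x),\qquad g(x)\in-K. \tag{1}$$

Ginchev, Guerraggio and Rocca [9], [10] gave conditions in terms of Dini derivatives for $x^0$ to be an isolated minimizer of order two when the data are $C^{1,1}$. Bednařík and Pastor [1] weakened $C^{1,1}$ to ℓ-stability for scalar unconstrained problems, and Ginchev [7] did so for (1). Further versions appear in [2], [5], [8], and conditions of Hadamard type for arbitrary functions appear in [12].

The condition of [1] examines one line through $x^0$ at a time. So does Theorem 5 of [7], where the multipliers attached to a direction have to satisfy the Lagrange equation only in that direction. It is the case $d=1$ of the following condition, whose notation is recalled in Section 2.

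> $(\mathbb S_d)$ For every subspace $L\subset\mathbb R^n$ with $\dim L\le d$, every $u\in L\setminus\{0\}$ with $(f'(x^0)u,g'(x^0)u)\in-(C\times K[-g(x^0)])$, and every $(y,z)\in(f,g)''_u(x^0)$, there is $(\xi,\eta)\in C'\times K'[-g(x^0)]$ such that
> $$\langle\xi,f'(x^0)v\rangle+\langle\eta,g'(x^0)v\rangle=0\quad\forall v\in L,\qquad\langle\xi,y\rangle+\langle\eta,z\rangle>0 .$$

For $d=n$ we have the usual Lagrange equation, and the proof in [7] applies. For $d=1$ it does not, since it uses the equation also in directions approximating $u$. The following example, modelled on Peano's two parabolas, shows that the statement itself then fails.

**Example 1.** Let $C=K=\mathbb R_+$, $x^0=0\in\mathbb R^2$, $f(x)=x_2-2x_1^2$ and $g(x)=x_1^2-x_2$. Only the directions $u=(u_1,0)$ have to be examined. For them $(f,g)''_u(0)=\{(-4u_1^2,2u_1^2)\}$, and $(\xi,\eta)=(0,1)$ verifies $(\mathbb S_1)$. Nevertheless $f=-x_1^2$ on the feasible curve $x_2=x_1^2$.

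We determine exactly how far $d$ can be lowered. To a cone $Q$ we assign an integer $\delta(Q)$, and for ℓ-stable data in any number of variables we prove the following.

- Without constraints, isolated minimality of order two can be tested on subspaces of dimension $d$ if and only if $d\ge\delta(C)$ (Theorem 2).
- Condition $(\mathbb S_d)$ is sufficient for all problems (1) with given cones if and only if $d\ge\delta(C\times K)$ (Theorem 6).
- The largest value of $\delta$ in $\mathbb R^N$, $N\ge3$, is $N-1$ (Theorem 3). For a symmetric cone of rank $r$ with $q$ irreducible factors, $\delta=\min\{r,r-q+2\}$, and convex quadratic maps already require this dimension (Theorem 5).
- For a scalar objective and a $p\times p$ semidefinite constraint, $p\ge2$, satisfying Robinson's condition, quadratic growth can be tested on subspaces of dimension $p+1$, but not $p$ (Theorem 7).

To our knowledge this dimension has not been studied before. The closest results concern linear conic systems. Lourenço, Muramatsu and Tsuchiya [14] showed that a weakly infeasible semidefinite system of order $r$ approaches the cone along at most $r-1$ directions from a suitable base point; see [13], [15] for other cones. In our problem the base point is a second derivative and cannot be chosen. Our facial upper bounds adapt the facial reduction of Borwein and Wolkowicz [4] and its partially polyhedral form from [15]. The matrices in Theorem 5 follow the pattern of Khachiyan's example (see [16]) and of the known systems of maximal singularity degree [18], [15].

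**2. Basic notions and the test dimension.** The positive polar of a cone $M$ is denoted by $M'$. For $z\in K$ put $K'[z]=K'\cap z^\perp$ and $K[z]=(K'[z])'$. Throughout, $Q\ne\mathbb R^N$ is a closed convex cone in $\mathbb R^N$ with nonempty interior, not necessarily pointed, and $e\in\operatorname{int}Q$. A map $\Phi$ is *$Q$-convex* if $\langle\lambda,\Phi(\cdot)\rangle$ is convex for each $\lambda\in Q'$.

Following [7], we call $\Phi:\mathbb R^n\to\mathbb R^N$ *ℓ-stable* at $x^0$ if, for some pointed closed convex cone $M$ and some $\kappa>0$, the lower Dini derivatives of the functions $\Phi_\zeta=\langle\zeta,\Phi(\cdot)\rangle$ satisfy
$$|\Phi_\zeta^\ell(x,u)-\Phi_\zeta^\ell(x^0,u)|\le\kappa\|x-x^0\|$$
for $x$ in a neighbourhood of $x^0$ and all unit vectors $u\in\mathbb R^n$, $\zeta\in M'$. Every $C^{1,1}$ map has this property. We use ℓ-stability only through the next theorem.

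**Theorem 1** ([7, Theorems 2 and 3]). *If $\Phi$ is ℓ-stable at $x^0$, then it is Fréchet differentiable at $x^0$, and for some $\alpha>0$ the remainder $R(x)=\Phi(x^0+x)-\Phi(x^0)-\Phi'(x^0)x$ satisfies*
$$\|R(x)-R(x')\|\le\alpha(\|x\|+\|x'\|)\|x-x'\|\quad\text{for }x,x'\text{ near }0. \tag{2}$$

Inequality (2) makes $\Phi$ Lipschitz near $x^0$, and it passes from $f$ and $g$ to the pair $(f,g)$. The *second-order Dini derivative* $\Phi''_u(x^0)$ is the set of cluster points of $2R(tu)/t^2$ as $t\to0^+$. By (2) it is nonempty, and
$$R(t_ku^k)-R(t_ku)=o(t_k^2)\quad\text{whenever }t_k\to0^+,\ u^k\to u. \tag{3}$$

Let $L\subset\mathbb R^n$ be a subspace. We say that $\Phi$ *grows on $L$* (at $x^0$, with respect to $Q$) if there is $A>0$ such that
$$\operatorname{dist}(\Phi(x^0+x)-\Phi(x^0),-Q)\ge A\|x\|^2\quad\text{for }x\in L\text{ near }0 .$$
Both $A$ and the neighbourhood may depend on $L$. The point $x^0$ is an *i-minimizer of order two for (1) on $L$* if this inequality holds with $\Phi=f$ and $Q=C$ whenever, in addition, $x^0+x$ is feasible. For $L=\mathbb R^n$ we omit "on $L$". This is the notion of [7], because the oriented distance used there equals the ordinary one whenever either is positive.

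For a subspace $V\subset\mathbb R^N$ put $\Lambda(V)=Q'\cap V^\perp$. By the bipolar theorem,
$$\Lambda(V)'=\operatorname{cl}(Q+V). \tag{4}$$
By separation, $\Lambda(V)\neq\{0\}$ if and only if $V\cap\operatorname{int}Q=\emptyset$.

In the proofs we take $x^0=0$ and $\Phi(0)=0$, and write $J=\Phi'(0)$. The first lemma is a form of the known second-order criterion (compare [10], [7]).

**Lemma 1.** *A map $\Phi$ satisfying (2) fails to grow on $L$ if and only if there are a unit vector $u\in L$ and $y\in\Phi''_u(x^0)$ such that*
$$\Phi'(x^0)u\in-Q,\qquad\langle\lambda,y\rangle\le0\quad\forall\lambda\in\Lambda(\Phi'(x^0)L). \tag{5}$$

**Proof.** Suppose that growth fails. Then there are $t_k\to0^+$ and unit vectors $u^k\to u$ in $L$ with $\operatorname{dist}(\Phi(t_ku^k),-Q)=o(t_k^2)$. Division by $t_k$ gives $Ju\in-Q$. Along a subsequence $2R(t_ku)/t_k^2\to y\in\Phi''_u(0)$. For $\lambda\in\Lambda(JL)$, relation (3) gives
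$$\langle\lambda,y\rangle=\lim_k 2t_k^{-2}\langle\lambda,R(t_ku^k)\rangle=\lim_k2t_k^{-2}\langle\lambda,\Phi(t_ku^k)\rangle\le0 .$$

Conversely, let (5) hold and let $\varepsilon>0$. By (4) there is $v\in L$ with $\operatorname{dist}(y+Jv,-Q)<\varepsilon$. Take $t_k\to0^+$ with $2R(t_ku)/t_k^2\to y$, and put $x^k=t_ku+\frac12t_k^2v\in L$. By (3),
$$\Phi(x^k)=t_kJu+\tfrac12t_k^2\,(Jv+y+o(1)).$$
Since $t_kJu\in-Q$, we get $\operatorname{dist}(\Phi(x^k),-Q)\le\varepsilon\|x^k\|^2$ for large $k$. As $\varepsilon$ is arbitrary, growth fails. □

**Definition 1.** *A pair $(V,y)$, where $V\subset\mathbb R^N$ is a subspace and $y\in\mathbb R^N$, is* critical *for $Q$ if $\Lambda(V)\ne\{0\}$ and $\langle\lambda,y\rangle\le0$ for all $\lambda\in\Lambda(V)$. For such a pair, $\nu(V,y)$ is the least dimension of a subspace $W\subset V$ with $(W,y)$ critical. The pair is* minimal *if $\nu(V,y)=\dim V$. The* test dimension *of $Q$ is*
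$$\delta(Q)=1+\max\{\nu(V,y)\mid(V,y)\text{ is critical}\}.$$

Thus $\delta(Q)-1$ is the largest dimension of $V$ in a minimal pair. By (4), and since $e\in\operatorname{int}(Q+V)$, the pair $(V,y)$ is critical if and only if
$$V\cap\operatorname{int}Q=\emptyset\quad\text{and}\quad\forall\varepsilon>0\ \exists v\in V:\ v-y+\varepsilon e\in Q. \tag{6}$$
In particular $\delta$ is invariant under linear isomorphisms.

If $Q'$ is a ray, then $\Lambda(V)=\Lambda(\{0\})$ for each critical pair, so $\delta(Q)=1$. Otherwise choose linearly independent $\lambda^1,\lambda^2\in Q'$ and a vector $v$ with $\langle\lambda^1,v\rangle=0<\langle\lambda^2,v\rangle$. The pair $(\mathbb Rv,v)$ is minimal. Hence
$$\delta(Q)\ge2\quad\text{unless }Q'\text{ is a ray}. \tag{7}$$

The next lemma turns minimal pairs into counterexamples.

**Lemma 2.** *Let $(V,y)$ be a minimal critical pair with $V\ne\{0\}$, and let $n=1+\dim V$. There is a quadratic polynomial map $\Phi:\mathbb R^n\to\mathbb R^N$, with $\Phi(0)=0$ and $\Phi(x)\notin-Q$ for $x\ne0$, which grows at $0$ on every proper subspace but not on $\mathbb R^n$. If $y\in Q$, then $\Phi$ can be taken $Q$-convex.*

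**Proof.** Replace $y$ by $y+\tau e$, choosing $\tau\ge0$ so that the maximum of $\langle\lambda,y+\tau e\rangle$ over the unit vectors $\lambda\in\Lambda(V)$ is zero. The pair remains critical. It remains minimal because $\langle\lambda,e\rangle\ge0$ on $Q'$. If $y\in Q$, then $\tau=0$. Now fix $\lambda^0\in\Lambda(V)\setminus\{0\}$ with $\langle\lambda^0,y\rangle=0$, and note that $\langle\lambda^0,e\rangle>0$.

Identify $\mathbb R^n$ with $\mathbb R\times V$, take any Euclidean norm on $V$, and define
$$\Phi(s,v)=v+s^2y+\|v\|^2e. \tag{8}$$
This map is $Q$-convex if $y\in Q$. We have $J(s,v)=v$ and $\Phi''_{(s,v)}(0)=\{2s^2y+2\|v\|^2e\}$. Lemma 1 with $u=(1,0)$ shows that $\Phi$ does not grow on $\mathbb R^n$.

Suppose that it fails to grow on a proper subspace $L$, and let $u=(s,v)\in L$ be given by Lemma 1. Since $\lambda^0\in\Lambda(V)\subset\Lambda(JL)$, condition (5) yields $\|v\|^2\langle\lambda^0,e\rangle\le0$. Thus $u=(\pm1,0)$, and (5) says that $(JL,y)$ is critical. But $u\in L\cap\ker J$, so
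$$\dim JL\le\dim L-1<\dim V.$$
This contradicts minimality.

Finally, let $\Phi(s,v)\in-Q$. Pairing with $\lambda^0$ gives $v=0$, so $s^2y\in-Q$. Since $(\{0\},y)$ is not critical, $y\notin-Q$. Hence $s=0$. □

**Theorem 2.** (a) *If $\Phi$ is ℓ-stable at $x^0$, or merely satisfies (2), and grows on every subspace of dimension at most $\delta(Q)$, then it grows on $\mathbb R^n$.*

(b) *Let $n=\delta(Q)\ge2$. There is a quadratic map on $\mathbb R^n$ which grows at $0$ on every proper subspace but not on $\mathbb R^n$. There is also a $C^2$ map $\Psi$, with $\Psi(0)=0$, which grows at $0$ on every proper subspace and takes values in $-\operatorname{int}Q$ arbitrarily near $0$.*

**Proof.** (a) Suppose that $\Phi$ does not grow on $\mathbb R^n$. Take $u$ and $y$ from Lemma 1, and put $V=J\mathbb R^n$. If $\Lambda(V)=\{0\}$, then $Jh\in-\operatorname{int}Q$ for some $h$. In this case $\Phi(th)\in-Q$ for small $t>0$, and growth fails on a line.

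Otherwise $(V,y)$ is critical. Choose a subspace $L_0\subset\mathbb R^n$ of dimension $\nu(V,y)$ with $(JL_0,y)$ critical, and put $L=L_0+\mathbb Ru$. Since $\Lambda(JL)\subset\Lambda(JL_0)$, Lemma 1 shows that growth fails on $L$. Moreover,
$$\dim L\le1+\nu(J\mathbb R^n,y)\le\delta(Q). \tag{9}$$

(b) Lemma 2 supplies the quadratic map $\Phi$. As it does not grow on $\mathbb R^n$, there are nonzero $x^k\to0$ and $\varepsilon_k\to0^+$ with
$$\Phi(x^k)-\varepsilon_k\|x^k\|^2e\in-\operatorname{int}Q.$$
We may assume that $\|x^{k+1}\|\le\|x^k\|/4$. Let $\beta$ be a smooth function supported in $\{\|x\|<1/2\}$ with $\beta(0)=1$, and put
$$\theta(x)=\sum_k\varepsilon_k\|x^k\|^2\,\beta\Big(\frac{x-x^k}{\|x^k\|}\Big).$$
The terms have disjoint supports. As $x\to0$ we have $\theta(x)=o(\|x\|^2)$, $\theta'(x)=o(\|x\|)$ and $\theta''(x)=o(1)$. Hence $\Psi=\Phi-\theta e$ is $C^2$ and grows on the same subspaces as $\Phi$, while $\Psi(x^k)\in-\operatorname{int}Q$. □

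**3. Values of the test dimension.** We begin with the worst case.

**Theorem 3.** *If $N\ge3$, then $\delta(Q)\le N-1$. Equality holds when $Q'$ is the cone of coefficient vectors of the polynomials of degree at most $N-1$ which are nonnegative on $[0,\infty)$.*

**Proof.** In a critical pair $\dim V\le N-1$. If equality holds, then $V=\lambda^\perp$ with $\lambda\in Q'\setminus\{0\}$ and $\langle\lambda,y\rangle\le0$. Hence $y=v-\tau e$ with $v\in V$ and $\tau\ge0$, so $(\mathbb Rv,y)$ is critical. In all cases $\nu(V,y)\le N-2$.

The stated cone of polynomials is closed, convex and pointed and has nonempty interior, so the same holds for its polar $Q$. Let $e^j$ be the coefficient vector of $t^j$, and take
$$V=\operatorname{span}\{e^0,\dots,e^{N-3}\},\qquad y=-e^{N-2}.$$
Then $\Lambda(V)=\{at^{N-2}+bt^{N-1}\mid a,b\ge0\}$, so $(V,y)$ is critical.

Let $W$ be a proper subspace of $V$. Choose a nonzero polynomial $\pi\in V\cap W^\perp$ whose lowest nonzero coefficient is positive. Then $\pi(t)-t^{N-2}>0$ on some interval $(0,t_0]$. Therefore
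$$\lambda(t)=\pi(t)-t^{N-2}+bt^{N-1}$$
is nonnegative on $[0,\infty)$ for large $b$. We have $\lambda\in\Lambda(W)$ and $\langle\lambda,y\rangle=1$. Thus $(V,y)$ is minimal. □

For particular cones, $\delta$ is governed by the faces of $Q'$. We use two facts about a closed convex cone $G$ and a polyhedral cone $H$ [17, Theorems 23.8 and 20.2].

- (R1) If $H\cap\operatorname{ri}G\ne\emptyset$, then $(G\cap H)'=G'+H'$.
- (R2) If $H\cap\operatorname{ri}G=\emptyset$, then some $a\in G'\cap(-H')$ does not vanish identically on $G$.

Let $F(V)$ be the smallest face of $Q'$ containing $\Lambda(V)$. The *singularity degree* $\operatorname{sd}(V)$ (see [4], [18]) is the least $j\geq 0$ for which there are $w^1,\dots,w^j\in V$ with
$$F_0=Q',\qquad w^i\in F_{i-1}',\qquad F_i=F_{i-1}\cap(w^i)^\perp,\qquad F_j=F(V). \tag{10}$$
Such a sequence is obtained by applying (R2) with $H=V^\perp$ until $V^\perp$ meets $\operatorname{ri}F_i$. At that stage $F_i=F(V)$. The vectors so obtained are linearly independent, since $w^i$ does not vanish on $F_{i-1}$ while its predecessors do. Hence $\operatorname{sd}(V)\le\dim V$. Put
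$$s(Q)=\max\{\operatorname{sd}(V)\mid\Lambda(V)\ne\{0\}\}.$$

**Theorem 4.** *Every critical pair satisfies $\nu(V,y)\le\operatorname{sd}(V)+1$. If all faces of $Q'$ are exposed, then*
$$s(Q)+1\le\delta(Q)\le s(Q)+2,$$
*and $s(Q)+1$ is the least $d\ge1$ such that, for all $Q$-convex ℓ-stable maps, growth on the subspaces of dimension at most $d$ implies growth on the whole space.*

**Proof.** Take a shortest sequence (10) and let $W$ be its span, so that $\Lambda(W)=F(V)$. By (R1), $-y\in\Lambda(V)'=F(V)'+V$. Choose $w\in V$ with $-y-w\in F(V)'$. Then $(W+\mathbb Rw,y)$ is critical. This proves the first assertion and the upper bound for $\delta(Q)$.

If in addition $y\in Q$, then $y$ vanishes on $\Lambda(V)$. The face $Q'\cap y^\perp$ therefore contains $F(V)$, and $(W,y)$ is already critical. For a $Q$-convex map the remainder $R$ takes values in $Q$, so $\Phi''_u(x^0)\subset Q$. By (9), dimension $s(Q)+1$ suffices for such maps.

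Now choose $V$ attaining $s(Q)$ and $y\in Q$ with $F(V)=Q'\cap y^\perp$. The pair $(V,y)$ is critical. If $U\subset V$ and $(U,y)$ is critical, then $\Lambda(V)\subset\Lambda(U)\subset F(V)$. Hence $F(U)=F(V)$ and
$$\operatorname{sd}(V)\le\operatorname{sd}(U)\le\dim U.$$
So $\nu(V,y)=s(Q)$, which gives the lower bound for $\delta(Q)$. If $s(Q)\ge1$, apply Lemma 2 to a minimal pair $(U,y)$ with $U\subset V$ and $\dim U=s(Q)$. It gives a $Q$-convex map for which dimension $s(Q)$ does not suffice. □

A *symmetric cone* is, up to isomorphism, a product of irreducible ones. These are the positive semidefinite Hermitian matrices of order $r\ge1$ over the reals, the complex numbers or the quaternions (of rank $r$), those of order 3 over the octonions (of rank 3), and the Lorentz cones of dimension at least 3 (of rank 2); see [6]. Ranks add under products. Symmetric cones are self-dual, and in one of rank $r$ a chain of nonzero faces has at most $r$ members [11].

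**Theorem 5.** (a) *If $Q$ is polyhedral and $Q'$ is not a ray, then $\delta(Q)=2$.*

(b) *If $Q$ is a symmetric cone of rank $r$ with $q$ irreducible factors, then*
$$\delta(Q)=\begin{cases}r,&q=1,\\ r-q+2,&q\ge2.\end{cases}$$
*For $r\ge2$ the quadratic map of Theorem 2(b) can be taken $Q$-convex.*

**Proof.** (a) The cone $Q+V$ is closed. For a critical pair, (4) therefore gives $v\in V$ with $v-y\in Q$, and $(\mathbb Rv,y)$ is critical. It remains to use (7).

(b) *Upper bound for $q=1$.* Let $(V,y)$ be critical. A shortest sequence (10) gives a strictly decreasing chain of nonzero faces, so $\operatorname{sd}(V)\le r-1$. If $\operatorname{sd}(V)\le r-2$, Theorem 4 gives $\nu(V,y)\le r-1$. If $\operatorname{sd}(V)=r-1$, the chain cannot be extended, so $F(V)$ is a ray. Then
$$\Lambda(V)=F(V)=\Lambda(\operatorname{span}\{w^1,\dots,w^{r-1}\}),$$
and again $\nu(V,y)\le r-1$.

*Upper bound for $q\ge2$.* We follow the method of [15]. Let $r_1,\dots,r_q$ be the ranks of the factors, and let $(V,y)$ be critical. Starting from $W=\{0\}$, we enlarge $W\subset V$ in such a way that $F=\Lambda(W)$ remains a product $F^1\times\dots\times F^q$ of faces of the factors.

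Let $I=\{i\mid\dim F^i\ge2\}$. Form $G$ from $F$ by replacing the factors with $i\notin I$ by their ambient spaces. Form $H$ by doing the same for $i\in I$. Then $H$ is polyhedral, $F=G\cap H$, and $\Lambda(V)=G\cap(H\cap V^\perp)$. Also $(H\cap V^\perp)'=H'+V$.

If $H\cap V^\perp$ meets $\operatorname{ri}G$, then (R1) gives $-y\in G'+H'+V\subset F'+V$. As in Theorem 4, there is $w\in V$ with $(W+\mathbb Rw,y)$ critical, and we stop.

Otherwise (R2) gives $a\in G'$, not vanishing on $G$, and $b\in H'$ such that $w=a+b\in V$. The components of $a$ outside $I$ are zero, and so are those of $b$ inside $I$. Hence each component of $w$ is nonnegative on the corresponding $F^i$, and for some $i\in I$ it does not vanish on $F^i$. Adding $w$ to $W$ preserves the product form and replaces this $F^i$ by a proper face.

A given index $i$ can be used in this way at most $r_i-1$ times. Indeed, the faces that are replaced have dimension at least two, so their chain can be extended by a ray. Therefore $\nu(V,y)\le r-q+1$.

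*Lower bound.* Assume $r\ge2$. First let $Q$ consist of the real block diagonal positive semidefinite matrices with blocks of orders $r_1,\dots,r_q$. We use the trace inner product and the matrix units $E_{ij}$, and take for $e$ the identity matrix.

Call the last index of each block its *corner*. List the other indices as $i_1,\dots,i_{r-q}$, and let $c_j$ be the corner of the block containing $i_j$. If $q=1$, put $\mu=r-1$. If $q\ge2$, put $\mu=r-q+1$ and let $i_\mu$ be a corner, different from $c_{\mu-1}$ when $\mu\ge2$. Define
$$M(w)=\sum_{j=1}^{\mu}w_jE_{i_ji_j}+\sum_{j=1}^{\mu-1}w_{j+1}\,(E_{i_jc_j}+E_{c_ji_j}),\qquad V=M(\mathbb R^\mu),\qquad y=E_{i_\mu i_\mu}\in Q .$$
The map $M$ is injective, so $\dim V=\mu$.

A matrix $\lambda\in\Lambda(V)$ is positive semidefinite and satisfies
$$\lambda_{i_1i_1}=0,\qquad\lambda_{i_{j+1}i_{j+1}}=-2\lambda_{i_jc_j}\quad(j<\mu).$$
Its rows $i_1,\dots,i_\mu$ therefore vanish one after another, and $\langle\lambda,y\rangle=0$. Some corner $c$ is not in this list, and $E_{cc}\in\Lambda(V)$. Thus $(V,y)$ is critical.

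Let $(W,y)$ be critical with $W\subset V$. By (6), for each $\varepsilon\in(0,1/2)$ there is $w=w(\varepsilon)$ such that $M(w)\in W$ and $X=M(w)-y+\varepsilon e$ is positive semidefinite. The entry $X_{i_\mu i_\mu}$ gives $w_\mu\ge1/2$. The principal minors of order two give
$$(w_j+\varepsilon)X_{c_jc_j}\ge w_{j+1}^2,\qquad j<\mu. \tag{11}$$
Each $X_{c_jc_j}$ equals $\varepsilon$ or $w_\mu-1+\varepsilon$, so it is at most $w_\mu$. For $j=\mu-1$ it equals $\varepsilon$, and (11) gives $w_{\mu-1}/w_\mu\to\infty$ as $\varepsilon\to0^+$. For smaller $j$, proceeding downwards, (11) gives
$$\frac{w_j+\varepsilon}{w_{j+1}}\ge\frac{w_{j+1}}{w_\mu}\to\infty.$$
Consequently $w_j/w_{j+1}\to\infty$ for all $j<\mu$.

No nonzero linear form can vanish on all the vectors $w(\varepsilon)$, because its first nonzero term dominates the others. Hence $W=V$. So the pair is minimal and $\delta(Q)\ge\mu+1$, which is the asserted value.

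For a general symmetric cone, the classification shows that each factor of rank $r_i$ has a linear section, through an interior point, isomorphic to the real semidefinite cone of order $r_i$. For a matrix cone take the real matrices, and for a Lorentz cone take a three-dimensional section through the axis. Conditions (6) are the same for a cone and for such a section, provided $V$, $y$ and $e$ lie in the subspace of the section. Hence the pair constructed above remains minimal. Since $y\in Q$, Lemma 2 gives a $Q$-convex map. □

**Example 2.** For $3\times3$ matrices the construction gives
$$\Phi(s,w_1,w_2)=\begin{pmatrix}w_1&0&w_2\\0&w_2+s^2&0\\w_2&0&0\end{pmatrix}+(w_1^2+w_2^2)\,e .$$
Its largest eigenvalue is a convex function with quadratic growth at the origin on every plane through the origin. On the curve $w_1=-s^{4/3}$, $w_2=-s^2$ this eigenvalue is asymptotic to $2s^{8/3}$ as $s\to0^+$.

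**4. Optimality conditions.** We return to problem (1), with cones as in the introduction.

**Theorem 6.** (a) *Let $f$ and $g$ be ℓ-stable at the feasible point $x^0$. If $(\mathbb S_d)$ holds for some $d\ge\min\{n,\delta(C\times K)\}$, then $x^0$ is an i-minimizer of order two for (1).*

(b) *Let $1\le d<\delta(C\times K)$; this range always includes $d=1$. There is a problem (1) with $C^2$ data and $n=\delta(C\times K)$ which satisfies $(\mathbb S_d)$ at a feasible point $x^0$, although $f(x^k)-f(x^0)\in-\operatorname{int}C$ for some feasible points $x^k\to x^0$.*

**Proof.** Put $Q=C\times K$, $z=(0,-g(x^0))$ and $Q_0=C\times K[-g(x^0)]$. Then $Q_0\supset Q$ and $Q_0'=Q'\cap z^\perp\ne\{0\}$. By Lemma 1, condition $(\mathbb S_d)$ says exactly that $\Phi=(f,g)$ grows with respect to $Q_0$ on all subspaces of dimension at most $d$.

(a) We first show that $\delta(Q_0)\le\delta(Q)$. If $(V,y)$ is critical for $Q_0$, then $(V+\mathbb Rz,y)$ is critical for $Q$. So $(W,y)$ is critical for $Q$ for some $W\subset V+\mathbb Rz$ with $\dim W\le\delta(Q)-1$. Write a basis of $W$ as $v^i+c_iz$ with $v^i\in V$, and let $W_0$ be the span of the $v^i$. Then $Q_0'\cap W_0^\perp\subset Q'\cap W^\perp$, so $(W_0,y)$ is critical for $Q_0$. This proves the inequality.

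It follows that $\Phi$ grows on $\mathbb R^n$ with respect to $Q_0$. This is immediate if $d\ge n$, and otherwise it follows from Theorem 2(a). For feasible $x$ we have $g(x)-g(x^0)\in-K[-g(x^0)]$. Hence
$$\operatorname{dist}(f(x)-f(x^0),-C)=\operatorname{dist}(\Phi(x)-\Phi(x^0),-Q_0),$$
and the assertion follows.

(b) The cone $C'\times K'$ is not a ray, so $\delta(Q)\ge2$ by (7). Take $x^0=0$ and let $(f,g)$ be the map $\Psi$ of Theorem 2(b). Since $g(0)=0$, we have $Q_0=Q$, so $(\mathbb S_d)$ holds. The points with $\Psi(x^k)\in-\operatorname{int}Q$ have the stated property. □

By Theorem 5, the threshold is 2 when $C$ and $K$ are polyhedral. It is $r_1+r_2$ when they are the semidefinite cones of orders $r_1$ and $r_2$.

For a scalar objective we can also test the constrained minimizer itself on subspaces, without reference to multipliers. Recall that Robinson's condition requires $g(x^0)+g'(x^0)h\in-\operatorname{int}K$ for some $h$.

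**Theorem 7.** *Let $C=\mathbb R_+$.*

(a) *Let $f$ and $g$ be ℓ-stable at $x^0$, let $g(x^0)=0$, and let Robinson's condition hold. If $x^0$ is an i-minimizer of order two for (1) on every subspace of dimension at most $\delta(K)+1$, then it is an i-minimizer of order two. When $K$ is the real semidefinite cone, feasibility of $x^0$ can replace the assumption $g(x^0)=0$.*

(b) *If $\dim K\ge2$, the number $\delta(K)+1$ in (a) cannot be lowered, even for linear $f$ and quadratic $g$. If $K$ is symmetric, $g$ can also be taken $K$-convex.*

**Proof.** (a) Let $x^0=0$, $f(0)=0$, $\Phi=(f,g)$ and $Q=\mathbb R_+\times K$. Write $Jh=(\gamma,-\bar e)$, where $\bar e\in\operatorname{int}K$. Suppose that $0$ is not an i-minimizer of order two. Then $\Phi$ does not grow on $\mathbb R^n$. Take $u$ and $y$ from Lemma 1.

If $\Lambda(J\mathbb R^n)=\{0\}$, then $J$ maps some direction into $-\operatorname{int}Q$, and $0$ is not a minimizer on the corresponding line. So assume $\Lambda(J\mathbb R^n)\ne\{0\}$. We have
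$$\Lambda(J\mathbb R^n)\subset\Lambda(\mathbb RJh)=\{(\xi,\eta)\in\mathbb R_+\times K'\mid\gamma\xi=\langle\eta,\bar e\rangle\},$$
which forces $\gamma\ge0$.

If $\gamma=0$, both cones equal the ray $\mathbb R_+\times\{0\}$, and we put $L_0=\{0\}$. If $\gamma>0$, define $T(a,b)=b+(a/\gamma)\bar e$. The cone $\Lambda(\mathbb RJh)$ then consists of the functionals $\langle\eta,T(\cdot)\rangle$ with $\eta\in K'$. Hence $(TJ\mathbb R^n,Ty)$ is critical for $K$. Choose $L_0$ of dimension at most $\delta(K)-1$ such that $(TJL_0,Ty)$ is critical for $K$.

In both cases $L=L_0+\operatorname{span}\{u,h\}$ has dimension at most $\delta(K)+1$ and satisfies (5). By Lemma 1 there are nonzero $x^k\to0$ in $L$ with
$$f(x^k)\le o(\|x^k\|^2),\qquad\operatorname{dist}(g(x^k),-K)=o(\|x^k\|^2).$$
Choose $\sigma_k>0$ with $\sigma_k=o(\|x^k\|^2)$ and $\operatorname{dist}(g(x^k),-K)=o(\sigma_k)$. By (2),
$$g(x^k+\sigma_kh)=g(x^k)-\sigma_k\bar e+o(\sigma_k)\in-K$$
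for large $k$. Also $f(x^k+\sigma_kh)\le o(\|x^k\|^2)$. Since $x^k+\sigma_kh\in L$, the point $0$ is not an i-minimizer of order two on $L$, a contradiction.

For the last assertion we use the standard reduction of a semidefinite constraint (see [3]). If $g(x^0)$ is negative definite, the constraint is inactive, and lines suffice by Theorem 2(a). Otherwise, after a constant congruence, $g(x^0)=\operatorname{diag}(-I,0)$. Near $x^0$ the constraint is equivalent to negative semidefiniteness of the Schur complement
$$\tilde g=g_{22}-g_{21}g_{11}^{-1}g_{12}.$$
We have $\tilde g(x^0)=0$, and $\tilde g'(x^0)h=g_{22}'(x^0)h$ is negative definite.

Moreover $\tilde g=\Theta\circ g$ with $\Theta$ smooth near $g(x^0)$. Its remainder is
$$\Theta'(g(x^0))R_g(x)+R_\Theta\big(g(x^0+x)-g(x^0)\big),$$
where $R_g$ and $R_\Theta$ are the remainders of $g$ and $\Theta$. Both terms satisfy (2), so the preceding argument applies to $\tilde g$. By Theorem 5, the test dimension of the new cone is at most $\delta(K)$.

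(b) By (7), $\delta(K)\ge2$. Let $\Phi$ be the map (8) on $\mathbb R^{\delta(K)}$ for the cone $K$, chosen $K$-convex if $K$ is symmetric. With $e\in\operatorname{int}K$, consider the problem
$$\min\sigma,\qquad\Phi(x)-\sigma e\in-K,\qquad(x,\sigma)\in\mathbb R^{\delta(K)+1}.$$
Robinson's condition holds at the origin. Since $\Phi(x)\notin-K$ for $x\ne0$, every other feasible point has $\sigma>0$. Since $\Phi$ does not grow on its domain, there are nonzero feasible points $(x^k,\sigma_k)\to0$ with $\sigma_k=o(\|x^k\|^2)$. Thus the origin is not an i-minimizer of order two.

Now take a hyperplane $\langle a,x\rangle+b\sigma=0$. If $a=0$, the origin is its only feasible point. Let $a\ne0$, and suppose that the origin is not an i-minimizer of order two on this hyperplane. Then the hyperplane contains nonzero feasible points $(x^k,\sigma_k)\to0$ with $\sigma_k=o(\|x^k\|^2+\sigma_k^2)$, hence with $\sigma_k=o(\|x^k\|^2)$.

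It follows that $\operatorname{dist}(\Phi(x^k),-K)$ and $\langle a,x^k\rangle$ are both $o(\|x^k\|^2)$. Projecting $x^k$ onto $a^\perp$ changes $x^k$ and $\Phi(x^k)$ by $o(\|x^k\|^2)$. This contradicts the growth of $\Phi$ on $a^\perp$. □

We close with two remarks on the hypotheses. First, the lower bounds exceeding 2 in Theorem 2 require that the growth constant may vary with the subspace. If a map satisfying (2) grows on all subspaces of dimension at most two with one constant $A$, then it grows on $\mathbb R^n$. Indeed, the points $x^k$ in the second half of the proof of Lemma 1 lie in $\operatorname{span}\{u,v\}$, and one may take $\varepsilon<A$. For lines a common constant does not help, since the pair $(f,g)$ of Example 1 grows on every line with $A=1$.

Second, the existence of a bound independent of $n$ depends on the linear modulus in the definition of ℓ-stability.

**Example 3.** Let $n\ge2$ and let $\omega(t)/t\to\infty$ as $t\to0^+$. Let $u^k$ be the unit vector in the direction $(1,k^{-1},\dots,k^{1-n})$. With $\beta$ as in Theorem 2 and $0<t_{k+1}\le t_k/4$, put
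$$\varphi(x)=\|x\|^2-2\sum_kt_k^2\,\beta\Big(\frac{k^n(x-t_ku^k)}{t_k}\Big).$$
The supports are disjoint, and on the $k$-th one $\|\varphi'(x)\|\le(2+4k^n\max\|\beta'\|)\|x\|$. If the $t_k$ decrease fast enough, then $\varphi$ is $C^1$ and $\|\varphi'(x)\|\le\omega(\|x\|)$ for small $x\neq0$.

For $a\ne0$ there is $c>0$ such that $|\langle a,u^k\rangle|\ge ck^{1-n}$ for large $k$. Hence the hyperplane $a^\perp$ meets only finitely many of the supports. So $\varphi(x)=\|x\|^2$ near $0$ on every hyperplane through $0$, while $\varphi(t_ku^k)=-t_k^2<0$.
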